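# Analysis of Deep Ritz Methods with a Torsion Cutoff on Arbitrary Bounded Open Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for deep Ritz methods (DRM) are usually proved on a cube or a smooth domain. We prove a rate in $H^1$ norm that requires nothing of the boundary. We consider $-\Delta u+wu=f$ with zero Dirichlet condition on an arbitrary open subset of $(0,1)^d$, $d\ge2$, where $f$ and $w\geq 0$ are bounded. The trial functions are $\mathrm{ReLU}^2$ networks, subject to a weighted bound on values and gradients, multiplied by the torsion function of the domain, which is assumed to be given. With $n$ samples and exact training, the expected squared $H^1$ error is $\mathcal O(n^{-1/d}\log^2 n)$. Neither the constant nor the architecture depends on the domain. The main step shows that $\mathcal O(K)$ parameters give a squared approximation error of order $K^{-1/(d-1)}$, up to logarithms, on every such set. At fixed depth this exponent cannot be improved by any other choice of one cutoff function per domain. We also show that without a cutoff, as in the boundary penalty method, networks whose size depends only on $n$ cannot converge uniformly over domains.

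## 1 Introduction

The deep Ritz method [14] solves an elliptic partial differential equation by minimizing a Monte Carlo approximation of its energy over neural networks. One of its attractions is that it needs no mesh. A fitted finite element mesh has to follow the corners, cracks and holes of the domain, whereas DRM only draws points. It is natural to hope that the size of the network and the number of samples need not grow with the complexity of the geometry.

The usual error analysis does not address this hope. It approximates the solution using $H^2$ regularity, and it controls the sampling error using a uniform bound on gradients. Both fail at a single reentrant corner. On a general open set there is also no surface measure with which to penalize the boundary values. This paper asks whether DRM can converge at one rate, with one architecture, on all open sets.

### 1.1 Related works and contributions

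Our starting point is the work of Duan, Jiao, Lai, Lu, Quan and Yang [13]. They pose the Dirichlet problem on a bounded open set and then specialize to the unit cube. There they prove the squared $H^1$ rate $n^{-2/(3(d+2))}\log n$ for $\mathrm{ReLU}^2$ networks with a boundary penalty. For $H^2$ solutions on the cube, Lu, Chen, Lu, Ying and Blanchet [19] obtain $n^{-2/(d+2)}$ up to a logarithm, assuming that the trial functions vanish on the boundary. Similar rates for Neumann problems are in [26]. Müller and Zeinhofer [21] estimate the penalty error on $C^{1,1}$ domains, and [12] proves convergence without a rate for general energies.

We multiply the network by the torsion function $\tau\in H_0^1(\Omega)$, defined by $-\Delta\tau=1$. In the following list, $\Omega\subset(0,1)^d$ is any nonempty open set, $d\geq2$, $|f|\le c_1$, $0\le w\le c_1$, and $u^*$ is the solution. All constants depend only on $d$ and $c_1$.

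- We construct a network $\varphi$ of depth $\lceil\log_2d\rceil+3$ with $\mathcal O(K)$ parameters such that
$$\|u^*-\tau\varphi\|_{H^1(\Omega)}^2\le CK^{-\frac1{d-1}}\log^3K,$$
see Theorem 2. The exponent is optimal at fixed depth, even if $\tau$ is replaced by any other cutoff that depends only on the domain, see Theorem 5.

- We bound the statistical error by $CK\log n/n$ over networks with $|\varphi|$ and $\tau|\nabla\varphi|$ bounded, see Theorem 3. This is possible because $\tau|\nabla(u^*/\tau)|\le 2c_1(1+c_1)$ on every open set, although $\nabla u^*$ may be unbounded.

- We show that networks alone do not suffice. For any given depth and width there is a Lipschitz domain on which every network has $H^1$ error at least a constant $c(d)>0$, with $f=1$ and $w=0$, see Theorem 4. No choice of penalty parameter or boundary samples can change this.

- For $K\sim n^{(d-1)/d}(\log n)^{2/d}$ and exact training over the constrained class, we prove
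$$\mathbb E\,\|\tau\widehat\varphi-u^*\|_{H^1(\Omega)}^2\le Cn^{-\frac1d}(\log n)^{1+\frac2d},$$
see Theorem 6. This is faster than the rate of [13] on the cube in every dimension. The exponent equals that of [19] for $d=2$ and is smaller for $d\ge3$.

The cutoff is computed once per domain and serves all $f$ and $w$. We do not count the cost of computing it. It is enough to know it to polynomial accuracy (Corollary 1). At the price of a slower rate, it can be replaced by a function that is essentially determined by the local geometry (Remark 2).

Several earlier ideas are used. Imposing boundary values through a factor is classical, see [15] for splines and [17] for networks. Tepakbong, Fan, Zhou and Zhou [24] prove rates for this approach in residual minimization on smooth domains. Dal Maso and Garroni [10] and Dal Maso and Murat [11] showed that the torsion function governs limits of Dirichlet problems in arbitrary domains and serves as a corrector. Those results are qualitative, and Theorem 2 is a quantitative counterpart with the sharp exponent. Sato [23] estimates $u-\tau f$ for general domains whose torsional rigidity tends to zero, which is a different regime. Solving a fixed number of problems in advance to obtain rates for all sources is the strategy of Owhadi and Zhang [22] for rough coefficients. Finally, our bound on $u^*/\tau$ rests on a pointwise form of the two-phase estimates of Alt, Caffarelli and Friedman [1] and Caffarelli, Jerison and Kenig [8].

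Section 2 describes the problem and the method. Section 3 contains the upper and lower bounds, and Section 4 discusses what remains open. Three auxiliary estimates are proved in the Appendix.

## 2 Preliminaries

Let $d\ge2$, $U=(0,1)^d$, and let $\Omega\subset U$ be nonempty and open. Every bounded open set can be brought into this position by a translation and a dilation. We study
$$-\Delta u+wu=f\ \text{ in }\Omega,\qquad u\in H_0^1(\Omega),\tag{1}$$
where $|f|\le c_1$ and $0\le w\le c_1$ for some $c_1>0$. The weak solution $u^*$ minimizes
$$\mathcal L(u)=\frac12a(u,u)-\int_\Omega fu,\qquad a(u,v)=\int_\Omega\nabla u\cdot\nabla v+wuv,$$
and $\mathcal L(v)-\mathcal L(u^*)=\frac12a(v-u^*,v-u^*)$ for $v\in H_0^1(\Omega)$.

Functions $v\in H_0^1(\Omega)$ are extended by zero to $\mathbb R^d$. They satisfy $\|v\|_{L^2}\le\|\nabla v\|_{L^2}$. From now on, $C$ and $c$ denote positive constants that depend only on $d$, unless a subscript shows a further dependence. We write $z_\pm=\max(\pm z,0)$ and
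$$\mathcal Z=\{z\in H_0^1(\Omega):\ |\Delta z|\le1\text{ in }\Omega\}.$$
Members of $\mathcal Z$ are $C^1$ inside $\Omega$, and we always use this representative.

**Lemma 1.** *Let $z\in\mathcal Z$.*

1. *$|z|\le1/8$.*
2. *As a distribution on $\mathbb R^d$, $\Delta z$ is a measure supported in $\overline U$, of total variation at most $4$.*
3. *$|z(x)|\le|B(x,r)|^{-1}\int_{B(x,r)}|z|+r^2$ for every ball $B(x,r)\subset\mathbb R^d$.*
4. *If $z\ge0$, then $\int|\nabla z|^2/(z+\delta)\le\log(1+1/\delta)$ for every $\delta>0$.*

*Proof.* See Appendix A.1. ∎

Fix $\kappa\ge0$ and define the *cutoff* $\rho\in H_0^1(\Omega)$ by
$$-\Delta\rho+\kappa\rho=1\quad\text{in }\Omega.\tag{2}$$
The main case is $\kappa=0$, where $\rho=\tau$. By the maximum principle, $\rho>0$ and $0\le1-\kappa\rho\le1$ in $\Omega$, so $\rho\in\mathcal Z$. Put
$$A=c_1(1+c_1)(1+\kappa),\qquad q^*=\frac{u^*}{\rho},\qquad\|\varphi\|_\rho=\sup_\Omega\max\{|\varphi|,\rho|\nabla\varphi|\}.$$
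The next lemma takes the place of the regularity assumptions in [13].

**Lemma 2.** *The function $u=u^*/A$ belongs to $\mathcal Z$, satisfies $|u|\le\rho$, and*
$$|u(x)\rho(y)-u(y)\rho(x)|\le2\sqrt{\rho(x)\rho(y)}\,|x-y|\qquad\text{for all }x,y\in\mathbb R^d.\tag{3}$$
*In particular $\|q^*\|_\rho\le2A$.*

*Proof.* See Appendix A.2. ∎

We also need the standard ground state identity, which is the basis of landscape theory [4].

**Lemma 3.** *If $\varphi\in C^1(\Omega)$ and $\|\varphi\|_\rho<\infty$, then $\rho\varphi\in H_0^1(\Omega)$ and*
$$\int_\Omega|\nabla(\rho\varphi)|^2=\int_\Omega\rho^2|\nabla\varphi|^2+(1-\kappa\rho)\rho\varphi^2.$$

*Proof.* The functions $\rho\varphi$ and $\rho\varphi^2$ lie in $H^1(\Omega)$, and their absolute values are bounded by multiples of $\rho\in H_0^1(\Omega)$. Hence they lie in $H_0^1(\Omega)$. Now integrate $|\nabla(\rho\varphi)|^2=\rho^2|\nabla\varphi|^2+\nabla\rho\cdot\nabla(\rho\varphi^2)$ and use (2). ∎

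We describe the method in three steps. The first is the choice of networks. A $\mathrm{ReLU}^2$ network of depth $\mathcal D$ is a composition of $\mathcal D$ affine maps, with $t\mapsto t_+^2$ applied componentwise between them. It is a $C^1$ function. An *architecture* fixes the layer sizes and the positions of the weights that may be nonzero. Its parameters are these weights and all biases.

**Definition 1.** The class $\mathcal N_K$ consists of the sums of $K$ networks of depth $\lceil\log_2d\rceil+3$ and width $4(d+1)$. We set
$$\mathcal N_{K,\mathcal B}=\{\varphi\in\mathcal N_K:\ \|\varphi\|_\rho\le\mathcal B\}.$$

Thus $\mathcal N_K$ is given by one architecture of width $4(d+1)K$ with at most $CK$ parameters. As in [13], the sizes of the weights are not restricted.

The second step is sampling. By Lemma 3, $\mathcal L(\rho\varphi)=\int_\Omega F_\varphi$, where
$$F_\varphi=\frac12\rho^2|\nabla\varphi|^2+\frac12\big(1-\kappa\rho+w\rho\big)\rho\varphi^2-f\rho\varphi.$$
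For independent uniform points $X_1,\dots,X_n$ in $\Omega$ we use the loss
$$\widehat{\mathcal L}(\varphi)=\frac{|\Omega|}{n}\sum_{i=1}^nF_\varphi(X_i).\tag{4}$$
It contains no boundary term and no derivative of $\rho$.

In the third step an optimizer returns a network $\varphi_{\mathcal A}$, depending measurably on the samples. The approximate solution is $\rho\varphi_{\mathcal A}$.

## 3 Error Analysis

Write $\mathcal R(\varphi)=\mathcal L(\rho\varphi)-\mathcal L(u^*)$ and $\widehat{\mathcal R}(\varphi)=\widehat{\mathcal L}(\varphi)-\widehat{\mathcal L}(q^*)$. Lemmas 2 and 3 give $\mathbb E\widehat{\mathcal R}(\varphi)=\mathcal R(\varphi)$. We first split the error into three parts.

**Theorem 1.** *Let $\varphi_{\mathcal A}$ take values in a fixed class $\mathcal N\subset\mathcal N_{K,\mathcal B}$. Then*
$$\mathbb E\|\rho\varphi_{\mathcal A}-u^*\|_{H^1(\Omega)}^2\le4(1+c_1)\mathcal E_{app}+4\mathcal E_{sta}+8\mathcal E_{opt},$$
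*where*
$$\mathcal E_{app}=\inf_{\varphi\in\mathcal N}\|\nabla(\rho\varphi-u^*)\|_{L^2}^2,\qquad
\mathcal E_{sta}=\mathbb E\sup_{\varphi\in\mathcal N}\big[\mathcal R(\varphi)-2\widehat{\mathcal R}(\varphi)\big],$$
$$\mathcal E_{opt}=\mathbb E\big[\widehat{\mathcal L}(\varphi_{\mathcal A})-\inf_{\mathcal N}\widehat{\mathcal L}\big].$$

*Proof.* The suprema and infima are measurable because $\mathcal N$ is separable in $C^1(\overline U)$. For any fixed $\varphi\in\mathcal N$,
$$\mathcal R(\varphi_{\mathcal A})=\big[\mathcal R(\varphi_{\mathcal A})-2\widehat{\mathcal R}(\varphi_{\mathcal A})\big]+2\big[\widehat{\mathcal L}(\varphi_{\mathcal A})-\widehat{\mathcal L}(\varphi)\big]+2\widehat{\mathcal R}(\varphi).$$
Hence $\mathbb E\mathcal R(\varphi_{\mathcal A})\le\mathcal E_{sta}+2\mathcal E_{opt}+2\mathcal R(\varphi)$. It remains to use
$$\tfrac12\|v\|_{H^1}^2\le a(v,v)\le(1+c_1)\|\nabla v\|_{L^2}^2,\qquad v\in H_0^1(\Omega).\qquad∎$$

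### 3.1 Approximation error

**Theorem 2.** *There is a constant $C_0=C_0(d)\ge2$ with the following property. For every $K\ge2$ there is $\bar\varphi\in\mathcal N_K$ such that*
$$|\bar\varphi|+\big(\rho+K^{-\frac1{d-1}}\big)|\nabla\bar\varphi|\le C_0A\quad\text{in }\Omega\tag{5}$$
*and*
$$\|\nabla(u^*-\rho\bar\varphi)\|_{L^2}^2\le CA^2K^{-\frac1{d-1}}(\log K)^{\frac{d+1}{d-1}}.\tag{6}$$

We approximate $u=u^*/A$ on small cubes by $\rho$ times an affine function, and join the pieces by a partition of unity, as in [20]. The cubes need not lie in $\Omega$. Their sizes are chosen from a measure whose mass is bounded independently of $\Omega$.

Fix an integer $J\ge1$ and put $\varepsilon=4^{-J}$ and $L=\log(1/\varepsilon)$. Let $\nu=|\Delta u|+|\Delta\rho|$, which by Lemma 1 is a measure on $\overline U$ of mass at most $8$. Define
$$d\mu(x)=\left(\frac{|\nabla u|^2+|\nabla\rho|^2}{\rho+\varepsilon^2}(x)+\int\frac{d\nu(y)}{(|x-y|+\varepsilon)^d}\right)\mathbf 1_{[-3,4]^d}(x)\,dx.$$
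The functions $(\rho\pm u)/2$ belong to $\mathcal Z$ and lie between $0$ and $\rho$. Applying Lemma 1(4) to them bounds the integral of the first term. The second term is integrated directly. This gives
$$\mu(\mathbb R^d)\le CL.\tag{7}$$

In this subsection $Q$ is a closed cube that meets $\overline U$, with center $x_Q$ and side $3r$, where $\varepsilon\le r\le\sqrt\varepsilon$. We write $tQ$ for its concentric dilation by $t$. Note that $3Q\subset[-3,4]^d$. Put
$$E_Q(v)=\int_Q|\nabla v|^2+r^{-2}v^2.$$

**Lemma 4.** *If $v\in H_0^1(\Omega)$ and $-\Delta v=g+\operatorname{div}G$ in $\Omega$, with $g,G\in L^2(\Omega)$, then*
$$E_Q(v)\le C\Big(r^{-d-2}\|v\|_{L^1(2Q)}^2+\|G\|_{L^2(2Q\cap\Omega)}^2+r^2\|g\|_{L^2(2Q\cap\Omega)}^2\Big).$$

*Proof.* This is a Caccioppoli inequality, see Appendix A.3. ∎

The following local estimate is the heart of the proof.

**Lemma 5.** *There is an affine function $\ell_Q$ such that $v_Q=u-\rho\ell_Q$ satisfies*
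$$|\ell_Q|+(\rho+r)|\nabla\ell_Q|+r^{-1}|v_Q|\le C\quad\text{on }Q,\tag{8}$$
$$E_Q(v_Q)\le C\min\big\{r^d,\ r^{2-d}\mu(3Q)^2+r^{d+2}\big\}.\tag{9}$$

*Proof.* Let $\langle\cdot\rangle$ denote the mean over $3Q$, and put $m=\langle\rho\rangle$ and $M=\mu(3Q)$. By Lemma 1(3), $\rho\le C(m+r^2)$ on $2Q$.

Suppose that $\ell$ is affine with gradient $\xi$, and that $|\ell|\le C$ on $2Q$. Then $v=u-\rho\ell$ belongs to $H_0^1(\Omega)$ and
$$-\Delta v=(-\Delta u+\ell\Delta\rho)+\operatorname{div}\big(2(\rho-m)\xi\big)\quad\text{in }\Omega.$$
Lemma 4 therefore gives
$$E_Q(v)\le C\Big(r^{-d-2}\|v\|_{L^1(2Q)}^2+|\xi|^2\|\rho-m\|_{L^2(2Q)}^2+r^{d+2}\Big).\tag{10}$$

If $m\le r^2$, take $\ell_Q=0$. Then $|v_Q|\le\rho\le Cr^2$ on $2Q$, and (10) gives $E_Q(v_Q)\le Cr^{d+2}$. Both claims follow. From now on assume $m>r^2$, so that $\rho\le Cm$ on $2Q$.

*Step 1: the affine function.* Let $t=\langle u\rangle/m\in[-1,1]$ and $z=u-t\rho$. Let $\Pi$ be the $L^2(3Q)$ projection onto affine functions. It is bounded on $L^1(3Q)$, with norm depending only on $d$. Since $\langle z\rangle=0$, we can write
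$$\Pi z=m\,\xi\cdot(x-x_Q),\qquad|\xi|\le\frac{C\langle|z|\rangle}{mr}.\tag{11}$$
Set $\ell_Q=t+\xi\cdot(x-x_Q)$. Then
$$v_Q=z-\rho\,\xi\cdot(x-x_Q)=(z-\Pi z)-(\rho-m)\,\xi\cdot(x-x_Q).\tag{12}$$

*Step 2: the uniform bounds.* Averaging (3) over $y\in3Q$ gives, for $x\in3Q$,
$$|z(x)|=\frac{|u(x)\langle\rho\rangle-\langle u\rangle\rho(x)|}{m}\le Cr\sqrt{\frac{\rho(x)}{m}}.$$
Hence $\langle|z|\rangle\le Cr$, and $|z|\le Cr$ on $2Q$. We also have $\langle|z|\rangle\le2m$, so (11) yields $|\xi|\le C\min\{1/m,1/r\}$. This proves (8), in fact on $2Q$, and it shows that $|\xi||\rho-m|\le C$ there. Now (10) gives $E_Q(v_Q)\le Cr^d$.

*Step 3: the product term in (12).* Since $\varepsilon^2\le r^2<m$, the Cauchy–Schwarz inequality gives
$$\langle|\nabla u|+|\nabla\rho|\rangle^2\le Cr^{-d}M\langle\rho+\varepsilon^2\rangle\le Cr^{-d}Mm.$$
By (11) and the $L^1$ Poincaré inequality on $3Q$,
$$|\xi|^2\le Cm^{-2}\langle|\nabla z|\rangle^2\le Cr^{-d}M/m.$$
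The mean of $\rho$ over $2Q$ differs from $m$ by at most $Cr\langle|\nabla\rho|\rangle$. The $L^2$ Poincaré inequality and the bound $\rho+\varepsilon^2\le Cm$ on $2Q$ then give
$$\|\rho-m\|_{L^2(2Q)}^2\le Cr^2\int_{2Q}|\nabla\rho|^2+Cr^{d+2}\langle|\nabla\rho|\rangle^2\le Cr^2Mm.$$
The factor $m$ cancels in the product:
$$|\xi|^2\|\rho-m\|_{L^2(2Q)}^2\le Cr^{2-d}M^2.\tag{13}$$

*Step 4: the remainder $z-\Pi z$.* Let $\Gamma$ be the fundamental solution of $\Delta$ on $\mathbb R^d$. Since $z$ has compact support, $z=\Gamma*\Delta z$, and $|\Delta z|\le\nu$. For every $y\in\mathbb R^d$,
$$\|(I-\Pi)\Gamma(\cdot-y)\|_{L^1(3Q)}\le\frac{Cr^{d+2}}{(|x_Q-y|+r)^d}\le Cr^2\int_{3Q}\frac{dx}{(|x-y|+\varepsilon)^d}.$$
To check the first inequality, rescale to $r=1$. For $d=2$ this adds a constant to $\Gamma$, which $I-\Pi$ removes. If $y\in6Q$, use the local integrability of $\Gamma$. Otherwise use Taylor's formula and $|D^2\Gamma(x)|\le C|x|^{-d}$. The second inequality holds because $\varepsilon\le r$.

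Integration against $\nu$ gives $\|z-\Pi z\|_{L^1(3Q)}\le Cr^2M$. Together with (12) and (13), this yields $\|v_Q\|_{L^1(2Q)}\le Cr^2M$. Inserting this bound and (13) into (10) proves the second estimate in (9). ∎

Next we construct the partition of unity, by subdivision in the manner of Birman and Solomyak [7]. At level $j$ consider the tensor product quadratic B-splines with knots in $2^{-j}\mathbb Z$. Each is supported on a cube $Q$ of side $3r_Q$, where $r_Q=2^{-j}$, and we denote it by $N_Q$. The splines of one level are nonnegative, sum to one, and satisfy $|\nabla N_Q|\le C/r_Q$. The univariate refinement mask $\frac14(1,3,3,1)$ gives
$$N_Q=\sum_{Q'\subset Q}c_{QQ'}N_{Q'},\qquad c_{QQ'}\ge0,\qquad\sum_Qc_{QQ'}=1,\tag{14}$$
where $Q'$ runs over $4^d$ cubes of the next level. Call $Q$ *heavy* if $\mu(5Q)>\varepsilon^{d-1}$.

**Lemma 6.** *There is a family $\mathcal P$ of such cubes, meeting $\overline U$ and of levels between $J$ and $2J$, with numbers $\alpha_Q\in(0,1]$, such that:*

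1. *$\sum_{Q\in\mathcal P}\alpha_QN_Q=1$ on $\overline U$;*
2. *every heavy cube in $\mathcal P$ has $r_Q=\varepsilon$;*
3. *each point lies in at most $C$ of the cubes $3Q$, $Q\in\mathcal P$;*
4. *$\#\mathcal P\le C_1\varepsilon^{1-d}L^2$, where $C_1=C_1(d)\ge1$.*

*Proof.* Start from $\sum N_Q=1$ at level $J$. For $j=J,\dots,2J-1$, replace every heavy term of level $j$ using (14), and collect equal terms. Discard the cubes that miss $\overline U$. By (14) the coefficients remain at most one. This gives the first two properties.

Suppose that $Q,Q'\in\mathcal P$, that $3Q$ meets $3Q'$, and that $r_{Q'}\ge16r_Q$. Then $Q$ was produced from a heavy cube $\widehat Q\supset Q$ of the preceding level. The cube $5\widehat Q$ has side $30r_Q\le3r_{Q'}$ and meets $3Q'$, so it lies in $5Q'$. Thus $Q'$ is heavy, which contradicts the second property. So at most four levels occur at any point, and the third property follows.

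By (7), each level contains at most $C\varepsilon^{1-d}L$ heavy cubes. There are at most $C\varepsilon^{-d/2}\le C\varepsilon^{1-d}$ initial cubes, and $J\le L$ refinement steps. This proves the last property. ∎

*Proof of Theorem 2.* Let
$$\varphi=\sum_{Q\in\mathcal P}\alpha_QN_Q\ell_Q.$$
By Lemma 6(1), in $\Omega$ we have
$$u-\rho\varphi=\sum_{Q\in\mathcal P}\alpha_QN_Qv_Q,\qquad
\rho\nabla\varphi=\sum_{Q\in\mathcal P}\alpha_Q\big(N_Q\,\rho\nabla\ell_Q-v_Q\nabla N_Q\big).$$
The bounded overlap and (8) give $|\varphi|+\rho|\nabla\varphi|\le C$. Differentiating $\varphi$ directly also gives $|\nabla\varphi|\le C/\varepsilon$.

If $Q\in\mathcal P$ is not heavy, the second bound in (9) and $\varepsilon\le r_Q\le\sqrt\varepsilon$ give
$$E_Q(v_Q)\le C\varepsilon\big(\mu(3Q)+|Q|\big).$$
If $Q\in\mathcal P$ is heavy, the first bound gives $E_Q(v_Q)\le C\varepsilon^d$, and there are at most $C\varepsilon^{1-d}L$ such cubes. By the bounded overlap and (7),
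$$\|\nabla(u-\rho\varphi)\|_{L^2}^2\le C\sum_{Q\in\mathcal P}E_Q(v_Q)\le C\varepsilon L.\tag{15}$$

We realize $\varphi$ by the spline construction of [13]. A univariate quadratic B-spline is a linear combination of four $\mathrm{ReLU}^2$ units. So is a product, because $4st=(s+t)^2-(s-t)^2$ and $t^2=t_+^2+(-t)_+^2$. Taking one factor equal to $1$ reproduces an affine function. Hence one hidden layer of width $4(d+1)$ produces the $d+1$ factors of $N_Q\ell_Q$, and $\lceil\log_2d\rceil+1$ further hidden layers multiply them. Thus $\varphi\in\mathcal N_K$ whenever $\#\mathcal P\le K$.

Choose the largest $J\geq1$ with $C_1\varepsilon^{1-d}L^2\le K$. Then $L\le C\log K$ and
$$K^{-\frac1{d-1}}\le\varepsilon\le C\big(K^{-1}\log^2K\big)^{\frac1{d-1}},$$
so $\bar\varphi=A\varphi$ satisfies (5) and (6). If no such $J$ exists, then $K\le C$, and $\bar\varphi=0$ suffices because $\|\nabla u\|_{L^2}\le1$. ∎

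### 3.2 Statistical error

**Theorem 3.** *If $\mathcal B\ge2A$, $n\ge2$ and $\mathcal N\subset\mathcal N_{K,\mathcal B}$, then*
$$\mathcal E_{sta}\le C_{c_1}\mathcal B^2\,\frac{K\log n}{n}.$$

We use the counting argument of [5], in a form that includes gradients.

**Lemma 7.** *Fix a $\mathrm{ReLU}^2$ architecture of depth $\mathcal D$ with $S$ parameters and any number of outputs. Fix points $x_1,\dots,x_m$, not necessarily distinct, and polynomials $\pi_1,\dots,\pi_m$ of degree at most two. As the parameters vary, the vector*
$$\big(\mathbf 1\{\pi_i(\varphi(x_i),\nabla\varphi(x_i))\ge0\}\big)_{i\le m}$$
*takes at most $\exp\big(CS\mathcal D(\mathcal D+\log m)\big)$ values.*

*Proof.* By [2, Theorem 8.3], a list of $m'\ge S$ polynomials of degree at most $k$ in $S$ variables has at most $2(2\mathrm em'k/S)^S$ such sign vectors.

Once the signs of the preactivations in all earlier layers are fixed at every $x_i$, the preactivations in the next layer are polynomials in the parameters. There are at most $mS$ of them, of degree at most $2^{\mathcal D}$. Once all these signs are fixed, $\varphi(x_i)$ and $\nabla\varphi(x_i)$ are also polynomials of degree at most $2^{\mathcal D}$. Apply the quoted bound $\mathcal D$ times, with $m'=mS$ and $k=2^{\mathcal D+1}$. ∎

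*Proof of Theorem 3.* Let $P$ be the uniform distribution on $\Omega$ and $P_n$ the empirical measure. For $\varphi\in\mathcal N$ put $h=|\Omega|(F_\varphi-F_{q^*})$, so that $Ph=\mathcal R(\varphi)$ and $P_nh=\widehat{\mathcal R}(\varphi)$. Lemma 2 gives $\|q^*\|_\rho\le\mathcal B$, and $|f|\le\mathcal B$. Hence
$$|F_\varphi-F_{q^*}|\le C_{c_1}\mathcal B\big(\rho|\nabla(\varphi-q^*)|+\rho|\varphi-q^*|\big).$$
By Lemma 3 applied to $\varphi-q^*$, the expression in parentheses has squared $L^2$ norm at most $4\|\nabla(\rho\varphi-u^*)\|_{L^2}^2\le8\mathcal R(\varphi)$. Consequently
$$|h|\le b,\qquad Ph^2\le b\,Ph,\qquad\text{where }b=C_{c_1}\mathcal B^2.$$

We now follow the offset symmetrization argument of [18]. With $\psi(t)=2t-t^2/(2b)$,
$$Ph-2P_nh\le(P-P_n)\psi(h)-\frac{Ph^2+P_nh^2}{2b}.$$
Introduce an independent copy of the sample and exchange corresponding points according to Rademacher signs $\sigma_i$. This gives
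$$\mathcal E_{sta}\le\frac2n\,\mathbb E\sup_hY_h,\qquad Y_h=\sum_{i=1}^n\Big(\sigma_i\psi(h(X_i))-\frac{h(X_i)^2}{2b}\Big).$$

Condition on the sample. Apply Lemma 7 to the $n(2n+1)$ inequalities $h(X_i)\ge jb/n$, $|j|\le n$, and choose one $h$ for each sign vector that occurs. We obtain a set $\mathcal H_0$ with $\log\#\mathcal H_0\le CK\log n$ that approximates every $h$ within $b/n$ at all sample points. Each summand of $Y_h$ is $4$-Lipschitz in $h(X_i)\in[-b,b]$, so $\sup_hY_h\le\max_{\mathcal H_0}Y_h+4b$.

Finally, $|\psi(t)|\le\frac52|t|$ on $[-b,b]$ and $\cosh t\le \mathrm e^{t^2/2}$. For $s=4/(25b)$ these give $\mathbb E_\sigma \mathrm e^{sY_h}\le1$. Therefore $\mathbb E_\sigma\max_{\mathcal H_0}Y_h\le s^{-1}\log\#\mathcal H_0$, and the theorem follows. ∎

### 3.3 Error from the treatment of the boundary

We now prove two lower bounds. The first shows that the cutoff cannot be omitted. It uses the perforated domains of Cioranescu and Murat [9].

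**Theorem 4.** *There are $c=c(d)>0$ and Lipschitz domains $\Omega_k\subset U$, with solutions $\tau_k$ of (1) for $f=1$ and $w=0$, such that*
$$\liminf_{k\to\infty}\ \inf_{v\in\mathcal F}\|\nabla(v-\tau_k)\|_{L^2(\Omega_k)}^2\ge c$$
*for each of the following classes $\mathcal F$:*

1. *all functions on $\overline U$ with a given bound on the Lipschitz constant;*
2. *all $\mathrm{ReLU}^2$ networks of a given depth and width, with no bound on weights or gradients.*

*Proof.* Divide $U$ into $k^d$ cells of side $1/k$, with $k$ large. From the center of each cell remove a closed ball of radius $s_k=k^{-d/(d-2)}$ if $d\ge3$, or $s_k=\mathrm e^{-k^2}$ if $d=2$. Then
$$ck^d\le\int_{s_k}^Rt^{1-d}\,dt\le Ck^d\qquad\text{for }\frac1{4k}\le R\le1.\tag{16}$$
Let $\chi_k$ be $0$ on the holes, $1$ outside the concentric balls of radius $1/(4k)$, and harmonic in between. By (16), $\|\nabla\chi_k\|_{L^2(U)}\le C$. For $\psi_k=\chi_k\prod_j\sin\pi x_j\in H_0^1(\Omega_k)$,
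$$c\le\int\psi_k=\int\nabla\tau_k\cdot\nabla\psi_k\le C\Big(\int\tau_k\Big)^{1/2}.$$
Hence $\int\tau_k^2\ge\gamma$ for some $\gamma=\gamma(d)>0$.

Let $T$ be a cell on which $|\nabla v|\le B$. Integrate $\nabla\tau_k=\nabla(\tau_k-v)+\nabla v$ along rays starting at the hole, where $\tau_k=0$. The Cauchy–Schwarz inequality with the weight $t^{d-1}$, the bound (16), and integration in polar coordinates give
$$\int_T\tau_k^2\le C\int_{T\cap\Omega_k}|\nabla(\tau_k-v)|^2+CB^2k^{-2}|T|.\tag{17}$$
Summing over all cells proves the claim for the first class.

For the second class we may assume that the error is at most $1$, so that $\|\nabla v\|_{L^2(\Omega_k)}\le2$. Take $B^2=32/\gamma$. Each hole occupies less than half of its cell. The cells on which $|\nabla v|>B$ everywhere therefore have total volume at most $8/B^2=\gamma/4$.

The continuous function $|\nabla v|^2-B^2$ agrees at each point with one of finitely many polynomials, whose number and degrees are bounded in terms of the architecture. If it takes both a positive and a nonpositive value in a cell, then one of these polynomials, not identically zero, vanishes in that cell. By [25], the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree at most $N$ meets $U$ in volume at most $C_N\delta$. So these cells have total volume $\mathcal O(1/k)$, uniformly in $v\in\mathcal F$.

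Since $\tau_k\le1$, the remaining cells contribute at least $\gamma/2$ to $\int\tau_k^2$ for large $k$. Summing (17) over them completes the proof. ∎

In particular, if depth and width depend only on $n$, the worst error of the penalty method over Lipschitz domains does not tend to zero. By the first part, the same holds if the distance to the boundary is used as the cutoff and the $C^1$ norm of the networks is bounded in terms of $n$.

The second lower bound shows that no cutoff gives a better exponent than (6).

**Theorem 5.** *Let $\mathcal F$ consist of all $\mathrm{ReLU}^2$ networks with a given architecture of depth $\mathcal D$ and $S\ge2$ parameters. There are an open set $\Omega\subset U$ and sources $0\le f_1,f_2\le1$, with solutions $u_1,u_2$ of (1) for $w=0$, such that*
$$\max_{j=1,2}\|\nabla(u_j-\varrho\varphi_j)\|_{L^2}^2\ge c\,\big(S\mathcal D(\mathcal D+\log S)\big)^{-\frac1{d-1}}$$
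*for every function $\varrho:\Omega\to\mathbb R$ and all $\varphi_1,\varphi_2\in\mathcal F$ with $\varrho\varphi_j\in H_0^1(\Omega)$. For $\mathcal F=\mathcal N_K$, $K\geq2$, the right side is at least $c(K\log K)^{-1/(d-1)}$.*

*Proof.* Let $k\ge8$, $r=1/(2k)$ and $m=k^{d-1}$. Divide the slab $[\frac14,\frac34]^{d-1}\times[\frac12-r,\frac12]$ into closed cubes $T_1,\dots,T_m$ of side $r$, with centers $z_i$. For $\omega\in\{1,2\}^m$ define the disjoint open sets
$$\Omega_1=U\cap\operatorname{int}\Big(\{x_d\ge\tfrac12\}\cup\bigcup_{\omega_i=1}T_i\Big),\qquad
\Omega_2=U\cap\operatorname{int}\Big(\{x_d\le\tfrac12-r\}\cup\bigcup_{\omega_i=2}T_i\Big).$$
Let $\Omega=\Omega_1\cup\Omega_2$ and $f_j=\mathbf 1_{\Omega_j}$. Then $u_j$ is the torsion function of $\Omega_j$.

In the upper half of $U$, the maximum principle gives
$$u_1\ge c\sin\big(2\pi(x_d-\tfrac12)\big)\prod_{l<d}\sin\pi x_l.$$
So $u_1\ge cr$ on the cube obtained by moving $T_i$ upward by $2r$. If $\omega_i=1$, that cube is joined to $\frac12T_i$ inside $\Omega_1$ by a chain of at most $C$ balls of radius comparable to $r$. The mean value inequality for the nonnegative superharmonic function $u_1$ carries the lower bound along this chain. The same argument applies to $u_2$. Hence, for some $\gamma=\gamma(d)>0$,
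$$u_{\omega_i}\ge2\gamma r\quad\text{and}\quad u_{3-\omega_i}=0\qquad\text{on }\tfrac12T_i.\tag{18}$$

Suppose that for every $\omega$ there are $\varrho,\varphi_1,\varphi_2$ such that $e_j=u_j-\varrho\varphi_j$ lies in $H_0^1(\Omega)$ and $\|\nabla e_j\|_{L^2}^2\le\theta r$ for $j=1,2$. Each $T_i$ has a horizontal face outside $\Omega$, so $\int_{T_i}e_j^2\le r^2\int_{T_i}|\nabla e_j|^2$.

Call a point of $\bigcup_i\frac12T_i$ exceptional if $\max_j|e_j|\ge\gamma r$ there. The exceptional points have measure at most $2\theta r/\gamma^2$, while the whole union has measure $2^{1-2d}r$. Fix $\theta=\theta(d)$ so that the ratio is at most $1/8$. At every other point of $\frac12T_i$, (18) gives $|\varrho\varphi_{\omega_i}|>|\varrho\varphi_{3-\omega_i}|$. There the sign of $\varphi_1^2-\varphi_2^2$ determines $\omega_i$, whatever $\varrho$ is.

Choose $y$ uniformly in $[-r/4,r/4]^d$. For each $\omega$, Markov's inequality shows that, with probability at least $1/2$, at most $m/4$ of the points $z_i+y$ are exceptional. Hence a single $y$ has this property for at least $2^{m-1}$ values of $\omega$. By Hoeffding's inequality [6], a Hamming ball of radius $m/4$ has at most $2^m\mathrm e^{-m/8}$ elements. So the functions $\varphi_1^2-\varphi_2^2$ have at least $\frac12\mathrm e^{m/8}$ sign vectors on the points $z_i+y$.

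Lemma 7, applied to the pair $(\varphi_1,\varphi_2)$, now gives $m\le CS\mathcal D(\mathcal D+\log m)$. This is false once $m\ge C'S\mathcal D(\mathcal D+\log S)$ with $C'=C'(d)$ large. Take the least $k\ge8$ with this property. Then for some $\omega$, every admissible choice has maximal squared error greater than $\theta r$. ∎

### 3.4 Convergence rate

The approximation error decreases with $K$ and the statistical error increases. Balancing them gives the main result.

**Theorem 6.** *Let $d\ge2$, let $\Omega\subset(0,1)^d$ be any nonempty open set, and assume $|f|\le c_1$ and $0\le w\le c_1$. Let $\rho$ solve (2) with $\kappa\ge0$. For $n\ge3$ choose*
$$K=\big\lceil n^{\frac{d-1}d}(\log n)^{\frac2d}\big\rceil,\qquad\mathcal B\ge C_0c_1(1+c_1)(1+\kappa),$$
*and train the loss (4) over $\mathcal N=\mathcal N_{K,\mathcal B}$. Then*
$$\mathbb E\|\rho\varphi_{\mathcal A}-u^*\|_{H^1(\Omega)}^2\le C_{c_1}\mathcal B^2\,n^{-\frac1d}(\log n)^{1+\frac2d}+8\mathcal E_{opt}.\tag{19}$$
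*The constant $C_{c_1}$ depends only on $d$ and $c_1$.*

*Proof.* By (5), the network of Theorem 2 belongs to $\mathcal N$. For this $K$, both $K^{-1/(d-1)}(\log K)^{(d+1)/(d-1)}$ and $K\log n/n$ are at most $Cn^{-1/d}(\log n)^{1+2/d}$. Insert Theorems 2 and 3 into Theorem 1. ∎

The cutoff does not have to be known exactly.

**Corollary 1.** *In Theorem 6 let $\kappa=0$, $\mathcal B\ge2C_0A$ and $\delta=K^{-1/(d-1)}$. Let $\widetilde\rho\in H^1(\Omega)$ be a fixed function with*
$$\sup_\Omega|\widetilde\rho-\rho|+\|\widetilde\rho-\rho\|_{H^1(\Omega)}\le\delta^2.$$
*Replace $\rho$ by $\widetilde\rho$ in the loss, and train over*
$$\mathcal N=\{\varphi\in\mathcal N_K:\ |\varphi|\le\mathcal B\text{ and }(|\widetilde\rho|+\delta)|\nabla\varphi|\le\mathcal B\text{ in }\Omega\}.$$
*Then (19) holds for $\widetilde\rho\varphi_{\mathcal A}$, with $\mathcal E_{opt}$ the optimization error of the modified problem.*

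*Proof.* Since $\rho\le|\widetilde\rho|+\delta\le\rho+2\delta$, the class $\mathcal N$ lies in $\mathcal N_{K,\mathcal B}$, and by (5) it contains $\bar\varphi$. For $\varphi\in\mathcal N$ we have $|\widetilde\rho^2-\rho^2||\nabla\varphi|^2\le2\mathcal B^2\delta$. So the two losses, and hence the two optimization errors, differ by at most $C_{c_1}\mathcal B^2\delta$. Moreover $\|(\widetilde\rho-\rho)\varphi\|_{H^1(\Omega)}\le C\mathcal B\delta$. As $\|\rho\varphi-u^*\|_{H^1(\Omega)}\le C\mathcal B$, changing the cutoff in the output changes the squared error by at most $C\mathcal B^2\delta$. Apply Theorems 1–3 and use $\delta\le n^{-1/d}$. ∎

**Remark 1.** A slightly slower rate holds for a convex training problem. The geometric mean of the two bounds in (9) gives $E_Q(v_Q)\le Cr(\mu(3Q)+r^d)$. Hence (15), and the bound on $\|\varphi\|_\rho$, also hold when $\mathcal P$ consists of all cubes with $r_Q=\varepsilon$ that meet $\overline U$. The approximant then lies in a spline space of dimension at most $C\varepsilon^{-d}$ that does not depend on $\Omega$ or the data. Minimizing (4) over this space under $\|\varphi\|_\rho\le\mathcal B$ is a convex problem. For $\varepsilon\sim n^{-1/(d+1)}$ and $\mathcal B\geq CA$, Theorems 1 and 3 bound the expected squared error of its minimizer by $C_{c_1}\mathcal B^2n^{-1/(d+1)}\log n$.

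**Remark 2.** For $\kappa>0$ the cutoff is essentially local. Given $x\in\Omega$, let $\rho_R$ solve (2) on $\Omega\cap(x+(-R,R)^d)$. Comparison with the function
$$y\mapsto\frac{1}{\kappa\cosh(\sqrt\kappa R)}\sum_{j=1}^d\cosh\big(\sqrt\kappa(y_j-x_j)\big)$$
gives $0\le\rho(x)-\rho_R(x)\le2d\kappa^{-1}\mathrm e^{-\sqrt\kappa R}$. For example, take $\kappa=n^{1/(4d)}$ and $\mathcal B=C_0A$. Up to any prescribed negative power of $n$, the value $\rho(x)$ then depends only on the part of $\Omega$ within distance $\mathcal O(n^{-1/(8d)}\log n)$ of $x$. With exact training, (19) still gives the rate $n^{-1/(2d)}\log^2n$ on all open subsets of $U$.

## 4 Conclusions and Extensions

For bounded sources and bounded nonnegative potentials, one function per domain is enough to make the error analysis of DRM independent of the geometry. Given the torsion function, the depth, width, constraint and sample size can be chosen from $d$, $c_1$ and the target accuracy alone. This covers cracks, cusps, fractal boundaries and arbitrary perforations. Boundary data $g\in W^{2,\infty}(U)$ are handled by applying the results to $u-g$.

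Several questions remain. Theorem 5 proves that the exponent in the number of parameters is optimal, but we do not prove that the exponent $1/d$ in the number of samples is optimal. The rate still deteriorates with the dimension. Apart from the convex variant in Remark 1, we do not control the optimization error. It would also be useful to extend Lemma 2 to variable leading coefficients and to unbounded sources.

## A Appendix

### A.1 Proof of Lemma 1

Part 1 follows by comparing $\pm z$ with $x_1(1-x_1)/2$, which is nonnegative on $\Omega$.

Let $0\le\chi\in C_c^\infty(\mathbb R^d)$ and test the equation for $z$ with $\chi\min(z_+/\delta,1)\in H_0^1(\Omega)$. Dropping a nonnegative term and letting $\delta\to0$ gives $\int\nabla z_+\cdot\nabla\chi\le\int_\Omega\chi$. Thus $\Delta z_++\mathbf 1_\Omega$ is a nonnegative measure supported in $\overline U$. Testing with $\chi=1$ near $\overline U$ shows that its mass is $|\Omega|\le1$. The same holds for $z_-$, which proves part 2.

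It follows that $y\mapsto|z(y)|+|y-x|^2/d$ is subharmonic on $\mathbb R^d$ in the sense of distributions. This gives part 3 for $x\in\Omega$, where $z$ is continuous. For $x\notin\Omega$ we have $z(x)=0$.

Part 4 follows by testing the equation with $\log(1+z/\delta)$. ∎

### A.2 Proof of Lemma 2

We use the following two-phase estimate. Bounds of this kind go back to the monotonicity formulas of [1, 8]. We give a direct proof by the doubling of variables of Ishii and Lions [16], a method applied to another two-phase problem in [3].

**Lemma 8.** *If $z\in\mathcal Z$, then $z_+(x)z_-(y)\le\frac14|x-y|^2$ for all $x,y\in\Omega$.*

*Proof.* Assume first that $\partial\Omega$ is smooth and that $-\Delta z\in C_c^\infty(\Omega)$. Then $z$ is continuous on $\mathbb R^d$ and smooth in $\Omega$. Put $\alpha=\mathrm e^{8z_+}-1$ and $\beta=\mathrm e^{8z_-}-1$. Since $\alpha\ge8z_+$ and $\beta\ge8z_-$, it suffices to prove $\sqrt{\alpha(x)\beta(y)}\le4|x-y|$.

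Suppose instead that $\sqrt{\alpha(x)\beta(y)}-4|x-y|$ has a positive maximum $\theta$, attained at $(x,y)$. Then $z(x)>0>z(y)$, so $x$ and $y$ are distinct points of $\Omega$. The function
$$\Phi(x',y')=\alpha(x')\beta(y')-(4|x'-y'|+\theta)^2$$
is smooth near $(x,y)$ and attains its maximum $0$ there. Below, $\alpha$ and its derivatives are evaluated at $x$, and $\beta$ and its derivatives at $y$. With $\eta=(x-y)/|x-y|$, the first order conditions read
$$\nabla\alpha=8\sqrt{\alpha/\beta}\;\eta,\qquad\nabla\beta=-8\sqrt{\beta/\alpha}\;\eta.$$

For $\xi\perp\eta$, the second derivative of $\Phi$ in the direction $(\xi,\xi)$ equals $\beta\,\partial_\xi^2\alpha+\alpha\,\partial_\xi^2\beta$. In the direction $(\eta,-\eta)$ it equals
$$\beta\,\partial_\eta^2\alpha+\alpha\,\partial_\eta^2\beta-2\,\partial_\eta\alpha\,\partial_\eta\beta-128=\beta\,\partial_\eta^2\alpha+\alpha\,\partial_\eta^2\beta.$$
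All these derivatives are nonpositive, so $\beta\Delta\alpha+\alpha\Delta\beta\le0$.

On the other hand, $0<8z(x)\le1$ by Lemma 1, and therefore
$$\Delta\alpha=8\mathrm e^{8z}\Delta z+\mathrm e^{-8z}|\nabla\alpha|^2\ge-8\mathrm e+\frac{64}{\mathrm e}\,\frac\alpha\beta.$$
The same inequality holds with $\alpha$ and $\beta$ exchanged. Since $\mathrm e^2<8$,
$$\beta\Delta\alpha+\alpha\Delta\beta\ge\Big(\frac{64}{\mathrm e}-8\mathrm e\Big)(\alpha+\beta)>0,$$
a contradiction.

In general, exhaust $\Omega$ by increasing smooth open sets $\Omega_k$. Choose $g_k\in C_c^\infty(\Omega_k)$ with $|g_k|\le1$ and $g_k\to-\Delta z$ in $L^2(\Omega)$. Since $\bigcup_kH_0^1(\Omega_k)$ is dense in $H_0^1(\Omega)$, the solutions $z_k\in H_0^1(\Omega_k)$ of $-\Delta z_k=g_k$ converge to $z$ in $H^1$. A subsequence converges almost everywhere. The inequality passes to the limit, and it holds at all points because $z$ is continuous in $\Omega$. ∎

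We now prove Lemma 2. We have $(-\Delta+w)(c_1\tau)\ge|f|$ and $(-\Delta+\kappa)\tau\le1+\kappa$. The maximum principle gives
$$|u^*|\le c_1\tau\le c_1(1+\kappa)\rho\le A\rho.$$
Also $|\Delta u^*|\le c_1+c_1^2/8\le A$ in $\Omega$. Thus $u\in\mathcal Z$ and $|u|\le\rho$.

Both sides of (3) vanish unless $x,y\in\Omega$. In that case put $q=u/\rho$ and assume $q(x)\ge q(y)$. The number $t=(q(x)+q(y))/2$ lies in $[-1,1]$, so $z=(u-t\rho)/2$ belongs to $\mathcal Z$. Lemma 8 gives
$$\frac1{16}\rho(x)\rho(y)\big(q(x)-q(y)\big)^2=z_+(x)z_-(y)\le\frac14|x-y|^2,$$
which is (3). Letting $y\to x$ gives $\rho|\nabla q|\le2$. ∎

### A.3 Proof of Lemma 4

The argument applies to any open set, so we may rescale to $r=1$. Take a smooth function $0\le\eta\le1$, supported in $2Q$, with $\eta=1$ on $Q$ and $|\nabla\eta|\le C$. Put $k=d+2$ and $V=\eta^kv$. All norms below are over $2Q\cap\Omega$. Testing the equation with $\eta^kV\in H_0^1(\Omega)$ gives
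$$\|\nabla V\|_2^2=\int\nabla v\cdot\nabla(\eta^kV)+\int v^2|\nabla\eta^k|^2\le C(\|g\|_2+\|G\|_2)\|V\|_{H^1}+C\|\eta^{k-1}v\|_2^2.$$
With $s=2(d+1)/d$, Hölder's inequality gives
$$\|\eta^{k-1}v\|_2\le\|V\|_s^{1-1/k}\|v\|_1^{1/k}.$$
The Sobolev and Poincaré inequalities on the cube $2Q$ give $\|V\|_s+\|V\|_{H^1}\le C\|\nabla V\|_2$. By Young's inequality, $\|V\|_{H^1}^2\le C(\|g\|_2^2+\|G\|_2^2+\|v\|_1^2)$. Since $V=v$ on $Q$, the lemma follows. ∎
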